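# Generic Levitin–Polyak well-posedness of vector optimization problems under smooth and polynomial perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a variational principle that controls the whole solution set of a constrained vector optimization problem. The problems have $l<\infty$ continuous bounded objectives on a closed bounded subset of a Banach space; neither convexity nor compactness is assumed. Suppose that the space has the Radon–Nikodým property. Subtract from the objectives one generic convex $C^\infty$ function with bounded derivatives, and relax the constraint by a generic amount. Then the problem is type III Levitin–Polyak well-posed in the generalized sense, and every reference point scalarization has at most $l$ solutions. The validity of this principle characterizes the Radon–Nikodým property, and the bound $l$ is optimal. For well-posedness alone, polynomials of degree $\lceil p\rceil$ suffice in $p$-uniformly convex spaces, and in $L_p$ ($2\le p<\infty$) no smaller degree suffices for all $l$. In infinite dimensional Hilbert spaces, for the componentwise order, positive quadratic forms of Schatten class $r\ge1$ suffice if and only if $r>l-1$. An application to penalty methods is given.

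**Keywords** Constrained vector optimization · Levitin–Polyak well-posedness · Variational principle · Radon–Nikodým property · Penalty methods

## 1 Introduction

Well-posedness in the sense of Levitin and Polyak [13] requires that almost feasible, almost optimal points approach a solution. Huang and Yang [11] carried this notion over to vector problems with explicit constraints and showed that it makes penalty methods converge. Their sufficient conditions need either a compact set of almost feasible points or a finite dimensional decision space.

For scalar problems, a lack of compactness is repaired by the variational principles of Stegall [17], Borwein and Preiss [4], and Deville, Godefroy and Zizler [5]. The vector principles [2, 8] and the genericity results of [16] concern one efficient point. This is not enough for [11], where a minimizing sequence may approach any part of the efficient front, so that one perturbation must serve a continuum of scalar problems. The parametric principles known to us let the perturbation depend on the parameter [6, 21], treat a convergent sequence of problems [18], or give well-posedness for a generic parameter [19]. Here we find one smooth perturbation that serves the entire front.

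Let $X$ be a real Banach space and $Z$ a metric space. Let $Y$ be a normed space of finite dimension $l$, ordered by a closed convex cone $C\ne Y$, and fix $e\in\operatorname{int}C$. The function

$$\xi(y)=\min\{s: y\le_C se\}$$

is sublinear and Lipschitz. It satisfies $\xi(y+se)=\xi(y)+s$, and $\xi(y)<0$ if and only if $y\in-\operatorname{int}C$. We study the problem

$$\text{(VP)}\qquad \inf f(x)\quad\text{s.t. } x\in X_1,\ g(x)\in K,$$

under the following standing assumption.

**Assumption 1.1** The sets $X_1\subset X$ and $K\subset Z$ are closed, $f:X\to Y$ and $g:X\to Z$ are continuous, $X_1$ and $f(X_1)$ are bounded, and (VP) has a feasible point.

Write $d_A$ for the distance to a set $A$. Put $G(x)=d_K(g(x))$ and $X(t)=\{x\in X_1:G(x)\le t\}$. For $\psi:X\to\mathbb R$ and $t\ge0$, consider

$$(\mathrm{VP}_{\psi,t})\qquad \inf F(x):=f(x)-\psi(x)e\quad\text{s.t. } x\in X(t).$$

Let $V$ be the set of its infimal points, that is, of those $v\in\operatorname{cl}F(X(t))$ for which $F(x)-v\notin-\operatorname{int}C$ for all $x\in X(t)$. The weakly efficient solutions are the points $x\in X(t)$ with $F(x)\in V$.

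**Definition 1.1** ([11]) A sequence $\{x_k\}\subset X_1$ with $d_{X(t)}(x_k)\to0$ is a *type I LP minimizing sequence* if $d_V(F(x_k))\to0$. It is a *type III LP minimizing sequence* if

$$\liminf_{k\to\infty}\ \inf_{v\in V}\xi(v-F(x_k))\ge0.\tag{1}$$

Replacing $d_{X(t)}(x_k)\to0$ by $(G(x_k)-t)_+\to0$ gives the *generalized* LP minimizing sequences. The problem is *LP well-posed* of a given type (in the generalized sense) if it has a weakly efficient solution and every (generalized) LP minimizing sequence of that type has a subsequence converging to such a solution.

**Definition 1.2** A *perturbation cone* is a closed convex cone $\mathcal P$ in a Fréchet space of functions on $X$, such that the functions are Lipschitz on bounded sets and convergence implies uniform convergence on bounded sets.

We use three perturbation cones.

- $\mathcal S$ consists of the convex $C^\infty$ functions whose derivatives of every positive order are bounded on $X$. The seminorms are $|\psi(0)|$ and $\sup_X\|D^n\psi\|$, $n\ge1$.
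- $\mathcal P_m$ consists of the continuous polynomials of degree at most $m$, with the supremum norm on the unit ball.
- For a Hilbert space $X$ and $1\le r<\infty$, $\mathcal Q_r$ consists of the forms $\langle Ax,x\rangle$ with $A$ self-adjoint, positive semidefinite and of finite Schatten norm $\|A\|_r=(\operatorname{tr}A^r)^{1/r}$.

**Definition 1.3** A perturbation cone $\mathcal P$ is *sufficient* (for given $X,Y,C,e$) if the following statements hold for every problem satisfying Assumption 1.1.

(a) For all $(\psi,t)$ in a residual subset of $\mathcal P\times(0,\infty)$, $(\mathrm{VP}_{\psi,t})$ is type III LP well-posed in the generalized sense.

(b) If $f$ is uniformly continuous on $X_1$, then for all $\psi$ in a residual subset of $\mathcal P$, $(\mathrm{VP}_{\psi,0})$ is type III LP well-posed.

It is *sufficient with multiplicity* $\nu$ if, in addition, for these problems and **every** $y\in Y$, the function $\xi(F(\cdot)-y)$ has at most $\nu$ minimizers on the feasible set.

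**Remark 1**

(1) Residual sets are dense, so $\psi$ and $t$ can be taken arbitrarily small.

(2) Type III well-posedness implies types I and II of [11], and it makes the weakly efficient set compact.

(3) A weakly efficient solution $x$ minimizes $\xi(F(\cdot)-F(x))$. With multiplicity $\nu$, each weakly efficient value is therefore attained at no more than $\nu$ points.

Section 2 develops two criteria for sufficiency. Section 3 contains the main result: $\mathcal S$ is sufficient, and then with multiplicity $l$, if and only if $X$ has the Radon–Nikodým property (RNP). Section 4 treats polynomial perturbations in uniformly convex spaces. It also shows that small linear perturbations can fail for three objectives in Hilbert space. Section 5 deals with penalty methods.

## 2 Criteria for generic LP well-posedness

Let $S\subset X$ be nonempty and bounded, and let $F:S\to Y$ be bounded. Define

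$$w_S(y)=\inf_{x\in S}\xi(F(x)-y),\qquad A_\delta(y)=\{x\in S:\xi(F(x)-y)\le w_S(y)+\delta\}.$$

The function $w_S$ is Lipschitz, and $w_S(F(x))\le0$ on $S$. By sublinearity,

$$w_S(F(x))\ge w_S(y)-\xi(F(x)-y).\tag{2}$$

Using (2) for one inclusion and $y=F(x)$ for the other, we obtain

$$E_\delta:=\bigcup_{y\in Y}A_\delta(y)=\{x\in S:w_S(F(x))\ge-\delta\}.$$

**Lemma 2.1** *If $F$ is bounded on $X(t)$, then (1) is equivalent to $\liminf_k w_{X(t)}(F(x_k))\ge0$.*

*Proof* Let $v$ minimize $\xi(\cdot-y)$ on the compact set $\operatorname{cl}F(X(t))$. If $\xi(F(x)-v)<0$ for some $x\in X(t)$, then $\xi(F(x)-y)<\xi(v-y)$, which is impossible. Thus $v\in V$, and $\inf_{v'\in V}\xi(v'-y)=w_{X(t)}(y)$. □

**Definition 2.1** Let $\epsilon>0$ and $\nu\in\mathbb N\cup\{\infty\}$. A family $\{A(y)\}_{y\in Y}$ of subsets of $X$ is *$(\epsilon,\nu)$-small* if

(1) its union is covered by finitely many sets of diameter at most $\epsilon$;

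(2) no $A(y)$ with $\|y\|\le1/\epsilon$ contains $\nu+1$ points at mutual distances greater than $\epsilon$.

For $\nu=\infty$ the second condition is omitted. We call $F$ *$(\epsilon,\nu)$-localized on $S$* if $\{A_\delta(y)\}$ is $(\epsilon,\nu)$-small for some $\delta>0$.

The first condition is of Furi–Vignoli type [9, 11].

**Theorem 2.1** *Let $\mathcal P$ be a perturbation cone. Suppose that for all $S$ and $F$ as above and all $\epsilon>0$, there are arbitrarily small $\psi\in\mathcal P$ such that $F-\psi e$ is $(\epsilon,\nu)$-localized on $S$. Then $\mathcal P$ is sufficient, with multiplicity $\nu$ if $\nu<\infty$.*

*Proof* (a) For $F=f-\psi e$ and $0<\delta<t$, put

$$A^{\psi,t}_\delta(y)=\{x\in X(t+\delta):\xi(F(x)-y)\le w_{X(t-\delta)}(y)+\delta\}.$$

Let $O_\epsilon$ be the set of $(\psi,t)$ for which this family is $(\epsilon,\nu)$-small for some $\delta$. If $|t'-t|\le\delta/2$ and $\sup_{X_1}|\psi'-\psi|\le\delta/4$, then $A^{\psi',t'}_{\delta/2}(y)\subset A^{\psi,t}_\delta(y)$. Hence $O_\epsilon$ is open.

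To prove density, fix $(\psi_0,t_0)$ and let $S=\{x\in X_1:G(x)<t_0\}$. Apply the hypothesis to $f-\psi_0e$. This gives $\psi$ near $\psi_0$ such that $F=f-\psi e$ is $(\epsilon,\nu)$-localized on $S$, say with constant $\delta_0$. Since $F(S)$ is totally bounded, there is $s\in[0,t_0)$ with $w_{X(s)}\le w_S+\delta_0/2$ on $Y$. For $s<t<t_0$ and $\delta<\min\{\delta_0/2,\,t-s,\,t_0-t\}$, we have $A^{\psi,t}_\delta(y)\subset A_{\delta_0}(y)$. Thus $(\psi,t)\in O_\epsilon$.

Now let $(\psi,t)\in\bigcap_jO_{1/j}$, and let $\{x_k\}$ be a type III generalized LP minimizing sequence. By Lemma 2.1, for each $\delta$ we have $x_k\in A^{\psi,t}_\delta(F(x_k))$ for large $k$. So the sequence is totally bounded. Each cluster point $x$ lies in $X(t)$ and satisfies $w_{X(t)}(F(x))\ge0$, so it is weakly efficient.

Such sequences exist: by (2), any minimizing sequence of $\xi(F(\cdot)-y)$ on $X(t)$ is one. Finally, the minimizers of this function lie in every $A^{\psi,t}_\delta(y)$. This gives the bound $\nu$.

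(b) The set of $\psi$ for which $f-\psi e$ is $(\epsilon,\nu)$-localized on $X(0)$ is dense by hypothesis and open as above. Take $\psi$ in all these sets with $\epsilon=1/j$. Given a type III LP minimizing sequence, choose $x_k'\in X(0)$ with $\|x_k-x_k'\|\to0$. Uniform continuity gives $w_{X(0)}(F(x_k'))\to0$, and we conclude as in (a). □

To verify the hypothesis of Theorem 2.1, we compactify $S$. Let $\beta S$ be the compact space of ultrafilters on the set $S$. For $\omega\in\beta S$, put $F(\omega)=\lim_\omega F$, and let $x_\omega$ be the weak\* limit of $\omega$ in the bidual $X^{**}$. Both depend continuously on $\omega$. We always have $w_S(F(\omega))\le0$, and we call $\omega$ *minimal for $F$* if equality holds.

Let $\Omega_\epsilon$ be the closed set of ultrafilters that contain no set of diameter at most $\epsilon$. For $\Sigma\subset X^{**}$, put

$$\Omega_\epsilon(\Sigma)=\{\omega\in\Omega_\epsilon:x_\omega\in\Sigma\}.$$

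A *slice* of a nonempty weak\* compact convex set $L\subset X^{**}$ is a set $\{u\in L:u(z)\ge c\}$, where $z\in X^*$ and $c<\max_{u\in L}u(z)$.

**Definition 2.2** Fix $\mathcal P$, $S$ and $\epsilon$. A set $\Sigma\subset X^{**}$ is *removable* if, for every bounded $F:S\to Y$, there are arbitrarily small $\psi\in\mathcal P$ such that no member of $\Omega_\epsilon(\Sigma)$ is minimal for $F-\psi e$.

**Theorem 2.2** *Suppose that every nonempty weak\* compact convex subset of $X^{**}$ has a removable slice. Then, for every bounded $F:S\to Y$, there are arbitrarily small $\psi\in\mathcal P$ such that $F-\psi e$ is $(\epsilon,\infty)$-localized on $S$.*

*Proof* Let $L_0$ be a closed ball of $X^{**}$ containing $S$. If $L_\gamma\neq\emptyset$, choose a removable slice $\Sigma_\gamma=\{u\in L_\gamma:u(z_\gamma)\ge c_\gamma\}$ and put

$$L_{\gamma+1}=\{u\in L_\gamma:u(z_\gamma)\le c_\gamma\}.$$

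At limit ordinals take intersections. These weak\* compact convex sets decrease strictly until they become empty.

For $\psi\in\mathcal P$, let $\rho(\psi)$ be the least $\gamma$ such that no member of $\Omega_\epsilon(L_\gamma)$ is minimal for $F-\psi e$. By compactness, $\rho(\psi)$ is zero or a successor.

Replacing $F$ by $F-\chi e$ changes the continuous function $\omega\mapsto w_S(F(\omega))$ by at most $2\sup_S|\chi|$. Since each $\Omega_\epsilon(L_\gamma)$ is compact, it follows that

$$\rho(\psi+\chi)\le\rho(\psi)\quad\text{for all sufficiently small }\chi\in\mathcal P.\tag{3}$$

Let $U$ be an open neighbourhood of $0$ in $\mathcal P$, and choose $\psi\in U$ with the least value of $\rho$. Suppose that $\rho(\psi)=\gamma+1$. Apply the removability of $\Sigma_\gamma$ to $F-\psi e$, and use (3). We obtain $\chi$ with $\psi+\chi\in U$ such that no member of $\Omega_\epsilon(\Sigma_\gamma)$ or of $\Omega_\epsilon(L_{\gamma+1})$ is minimal for $F-(\psi+\chi)e$. As $L_\gamma=\Sigma_\gamma\cup L_{\gamma+1}$, we get $\rho(\psi+\chi)\le\gamma$, a contradiction.

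Hence $\rho(\psi)=0$. For the perturbed map, again denoted by $F$, there is $\delta>0$ with $w_S(F(\omega))<-\delta$ on $\Omega_\epsilon$. Thus $E_\delta$ belongs to no member of $\Omega_\epsilon$. If $E_\delta$ were not a finite union of sets of diameter at most $\epsilon$, then $E_\delta$ and the complements of all such sets would lie in a common ultrafilter. That ultrafilter would be in $\Omega_\epsilon$, which is impossible. □

A function is *cylindrical* if it is a continuous function of finitely many elements of $X^*$. Such a $\psi$ extends weak\* continuously to $X^{**}$, and $\lim_\omega\psi=\psi(x_\omega)$. The next lemma reduces removability to a finite interpolation problem.

**Lemma 2.2** *Let $F:S\to Y$ be bounded and $\Omega_\epsilon(\Sigma)\ne\emptyset$. There is $c_0$ such that, for each $h\in(0,1)$, one can find $\omega_1,\dots,\omega_N\in\Omega_\epsilon(\Sigma)$ with $N\le c_0h^{1-l}$ and with the following property. If points $x_j\in S$ and a cylindrical function $\psi$ satisfy*

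$$\xi(F(x_j)-F(\omega_j))<h,\qquad j=1,\dots,N,\tag{4}$$

$$\psi(x_j)\ge\sup_\Sigma\psi+3h,\qquad j=1,\dots,N,\tag{5}$$

*then no member of $\Omega_\epsilon(\Sigma)$ is minimal for $F-\psi e$.*

*Proof* Write $Y=H\oplus\mathbb Re$. Split the projection of $F(\Omega_\epsilon(\Sigma))$ on $H$ into at most $c_0h^{1-l}$ nonempty cells, within each of which $\xi(u-u')\le h/2$. Over each cell, choose $\omega_j$ so that the $e$-coordinate of $F(\omega_j)$ is within $h/2$ of its infimum.

For every $\omega\in\Omega_\epsilon(\Sigma)$ there is then $j$ with $\xi(F(\omega_j)-F(\omega))\le h$. For $\tilde F=F-\psi e$, we obtain

$$\xi(\tilde F(x_j)-\tilde F(\omega))<2h-\psi(x_j)+\psi(x_\omega)\le-h.\qquad\square$$

## 3 Smooth perturbations and the Radon–Nikodým property

We use two standard characterizations [7]. The space $X$ has the RNP if and only if every uniformly bounded $X$-valued martingale converges almost surely. It has the RNP if and only if every nonempty closed bounded convex subset of $X$ is dentable, that is, has slices of arbitrarily small diameter. Reflexive spaces and separable dual spaces have the RNP.

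The next lemma is in the spirit of Ghoussoub and Maurey [10]. Its proof uses the approximate martingales of Kunen and Rosenthal [12].

**Lemma 3.1** *Let $X$ have the RNP and let $\kappa>0$. Every nonempty weak\* compact convex set $L\subset X^{**}$ has a slice that either lies in a closed ball of radius $\kappa$ centred in $X$, or is at positive distance from $X$.*

*Proof* Suppose not. For each $\delta>0$, the convex set $\{u\in L:d_X(u)<\delta\}$ meets every slice of $L$. So it is weak\* dense in $L$. Put $\delta_n=2^{-n}\kappa/8$ and $D_n=\{x\in X:d_L(x)<\delta_n\}$ for $n\ge0$. These sets are nonempty and uniformly bounded.

Fix $x\in D_n$, a unit functional $z\in X^*$ and $\tau>0$. The set

$$\{u\in L: u(z)>\max\nolimits_Lz-\tau,\ \|u-x\|>\kappa\}$$

is relatively weak\* open, and it is nonempty by our supposition. Hence it contains a point at distance less than $\delta_{n+1}$ from some $x'\in X$. Then

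$$x'\in D_{n+1},\qquad\|x'-x\|>\kappa/2,\qquad z(x')>z(x)-\delta_n-\delta_{n+1}-\tau.$$

By the separation theorem, $x$ is at distance less than $2\delta_n$ from the convex hull of $\{x'\in D_{n+1}:\|x'-x\|>\kappa/2\}$.

By induction, we obtain increasing finite algebras $\mathcal F_n$ on $[0,1)$ and $\mathcal F_n$-measurable maps $\phi_n:[0,1)\to D_n$ such that, everywhere,

$$\|\phi_{n+1}-\phi_n\|>\kappa/2,\qquad\|\mathbb E(\phi_{n+1}|\mathcal F_n)-\phi_n\|<2\delta_n.$$

Then $\phi_n-\sum_{i<n}(\mathbb E(\phi_{i+1}|\mathcal F_i)-\phi_i)$ is a uniformly bounded martingale whose increments have norm at least $\kappa/4$. This contradicts the RNP. □

**Proposition 3.1** *Let $X$ have the RNP, let $S\subset X$ be nonempty and bounded, let $F:S\to Y$ be bounded, and let $\epsilon>0$. There are arbitrarily small $\psi\in\mathcal S$ such that $F-\psi e$ is $(\epsilon,\infty)$-localized on $S$.*

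*Proof* By Theorem 2.2, it suffices to show that a slice $\Sigma$ given by Lemma 3.1 with $\kappa=\epsilon/4$ is removable. We may assume that $\Omega_\epsilon(\Sigma)\ne\emptyset$.

There is $\sigma>0$ such that $\{x\in S:d_\Sigma(x)>\sigma\}$ belongs to every $\omega\in\Omega_\epsilon$. This is clear if $\Sigma$ is at positive distance from $X$. If $\Sigma$ lies within $\epsilon/4$ of $a\in X$, take $\sigma=\epsilon/4$ and note that $\{x\in S:\|x-a\|\le\epsilon/2\}\notin\omega$.

Given a bounded map $F$ and $h\in(0,1)$, take $\omega_1,\dots,\omega_N$ from Lemma 2.2. Choose $x_j\in S$ satisfying (4) and $d_\Sigma(x_j)>\sigma$. Separating $x_j$ from the weak\* compact convex set $\Sigma+\sigma B_{X^{**}}$, we find a unit functional $z_j\in X^*$ with

$$z_j(x_j)>c_j+\sigma,\qquad c_j:=\max\nolimits_\Sigma z_j.$$

We combine these functionals by the familiar exponential smoothing of a maximum (see, e.g., [14]):

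$$\psi(x)=h\log\sum_{j=1}^N\exp\big(\lambda(z_j(x)-c_j)\big),\qquad\lambda=\frac{3+\log N}{\sigma}.$$

This function is convex and cylindrical. We have $\psi\le h\log N$ on $\Sigma$, while $\psi(x_j)\ge h\lambda\sigma=h\log N+3h$. So (5) holds.

It remains to estimate $\psi$. The derivative $D^n\psi(x)[v_1,\dots,v_n]$ equals $h\lambda^n$ times the joint cumulant of $z_J(v_1),\dots,z_J(v_n)$. Here $J$ is a random index with probabilities proportional to the terms of the sum. A joint cumulant is a fixed linear combination of products of moments, and $|z_J(v)|\le\|v\|$. Therefore

$$\sup_X\|D^n\psi\|\le M_nh\lambda^n,$$

where $M_n$ depends only on $n$. Also, $|\psi(0)|\le h\log N+h\lambda\sup_{u\in\Sigma}\|u\|$. Since $N\le c_0h^{1-l}$, we have $\lambda=O(\log(1/h))$. Hence $\psi\to0$ in $\mathcal S$ as $h\to0$. □

We next bound the number of minimizers. The count of parameters is analogous to that of Bernard and Contreras [3] for families of Lagrangians.

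**Proposition 3.2** *Proposition 3.1 remains true with $(\epsilon,l)$ in place of $(\epsilon,\infty)$.*

*Proof* After a first small perturbation, we may assume that some $E_\delta$ is covered by finitely many closed balls $B(a,\epsilon/8)$ with centres in $S$. The same balls cover $E_{\delta/2}$ after any further perturbation of size at most $\delta/4$ on $S$.

Consider centres $a_0,\dots,a_l$ at mutual distances greater than $3\epsilon/4$, and put $S_i=S\cap B(a_i,\epsilon/8)$. Call this tuple *resolved* if there is no $y$ with $\|y\|\le1/\epsilon$ and

$$w_{S_0}(y)=\dots=w_{S_l}(y).$$

In that case $\max_iw_{S_i}-\min_iw_{S_i}$ has a positive minimum on the compact ball $\|y\|\le1/\epsilon$. So the tuple stays resolved under small perturbations. Moreover, for small $\delta'$, no $A_{\delta'}(y)$ with $y$ in this ball meets all the $S_i$.

Any $l+1$ points of $E_{\delta/2}$ at mutual distances greater than $\epsilon$ determine one of these finitely many tuples. It therefore suffices to resolve one tuple by an arbitrarily small perturbation, and then to treat the tuples in turn.

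Let $T:X\to\mathbb R^n$ have as coordinates norming functionals of the vectors $a_i-a_j$, $i\neq j$. The sets $T(S_i)$ have pairwise disjoint compact closures. For $1\le i\le l$, choose a smooth compactly supported function $\chi_i$ equal to $1$ on $T(S_i)$ and to $0$ on $T(S_j)$, $j\ne i$. For large $M$, the functions

$$\theta_c(s)=M\sqrt{1+|s|^2}+\sum_{i=1}^lc_i\chi_i(s),\qquad c\in[-1,1]^l,$$

are all convex. The functions $\eta\,\theta_c\circ T$ belong to $\mathcal S$ and tend to zero as $\eta\downarrow0$, uniformly in $c$.

Let $w_i$ be the function $w_{S_i}$ for the map $F-\eta(\theta_0\circ T)e$. For $F-\eta(\theta_c\circ T)e$, the corresponding functions are $w_0$ and $w_i-\eta c_i$, $1\le i\le l$. The tuple is thus resolved unless $\eta c$ lies in the range of

$$y\mapsto\big(w_i(y)-w_0(y)\big)_{i=1}^l.$$

This map is Lipschitz and is unchanged when a multiple of $e$ is added to $y$. Its range is a Lipschitz image of $\mathbb R^{l-1}$, so it has measure zero in $\mathbb R^l$. A suitable $c$ therefore exists. □

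**Theorem 3.1** *For any $Y,C,e$ as in Sect. 1, with $\dim Y=l$, the following statements are equivalent:*

(1) *$X$ has the RNP;*

(2) *$\mathcal S$ is sufficient with multiplicity $l$;*

(3) *$\mathcal S$ is sufficient;*

(4) *whenever $X_1$ is nonempty, closed, bounded and convex, $f=0$ and $K=Z$, some $\psi\in\mathcal S$ makes $(\mathrm{VP}_{\psi,0})$ type I LP well-posed.*

*Proof* Proposition 3.2 and Theorem 2.1 give (1)⇒(2). The implications (2)⇒(3)⇒(4) are immediate.

Assume (4), and take $X_1$ and $\psi$ as there. Then $V=\{-(\sup_{X_1}\psi)e\}$, so every maximizing sequence of $\psi$ on $X_1$ has a convergent subsequence. Let $\bar x$ be a maximizer and put $z=D\psi(\bar x)$. By convexity,

$$z(x-\bar x)\le\psi(x)-\psi(\bar x)\le0,\qquad x\in X_1.$$

Hence every maximizing sequence of $z$ has a convergent subsequence. In particular, $\Phi=\{x\in X_1:z(x)=z(\bar x)\}$ is compact and convex, and so it is dentable.

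Given $\epsilon>0$, choose $z'\in X^*$ and $\tau>0$ such that $\Phi'=\{x\in\Phi:z'(x)\ge\max_\Phi z'-\tau\}$ has diameter less than $\epsilon$. Suppose that $x_k\in X_1$ and

$$(z+z'/k)(x_k)>\sup\nolimits_{X_1}(z+z'/k)-\tau/k.$$

Then $z(x_k)\to z(\bar x)$ and $z'(x_k)>\max_\Phi z'-\tau$, so $d_{\Phi'}(x_k)\to0$. These slices of $X_1$ therefore have diameter at most $2\epsilon$ for large $k$. Thus $X_1$ is dentable, and (1) follows. □

**Remark 2**

(1) For $Y=\mathbb R$, the theorem gives a strong minimum $\bar x$ of $f-\psi$. Since $\psi$ is convex, $\bar x$ is also a strong minimum of $f-D\psi(\bar x)$. This is Stegall's principle [17] for bounded continuous functions on closed bounded sets.

(2) Boundedness of the data can be replaced by coercivity. Suppose that $f$ is bounded on bounded sets and $f(x)\ge_C(a\|x\|-b)e$ on $X_1$, with $a>0$. Fix $x_0\in X(0)$. For all $\psi$ with $\sup\|D\psi\|<a/2$, we have $F(x)\ge_CF(x_0)+e$ outside one fixed ball. Points outside this ball affect neither $w_{X(t)}$ nor the tails of minimizing sequences. So the conclusions hold for a generic $\psi$ in this neighbourhood of $0$.

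**Example 3.1** The multiplicity $l$ cannot be reduced. Let $l\ge2$, $C=\mathbb R^l_+$ and $e=(1,\dots,1)$. Let $\Delta$ be the standard simplex of $\mathbb R^l$, and put

$$X_1=\{1,\dots,l\}\times\Delta,\qquad f(i,u)=u+\frac{u_i}{2l}\,e,\qquad K=Z.$$

For small $\psi\in\mathcal S$, Brouwer's theorem gives $\bar u\in\Delta$ with

$$\bar u_i=\frac1l+2l\Big(\psi(i,\bar u)-\frac1l\sum_j\psi(j,\bar u)\Big),\qquad i=1,\dots,l.$$

The $l$ points $(i,\bar u)$ then have a common value $y$ under $F$. For $u\in\Delta$ we have $\max_j(u_j-\bar u_j)\ge\|u-\bar u\|_\infty/l$. Hence $\xi(F(i,u)-y)\ge0$, provided that $\psi$ has Lipschitz constant at most $1/(2l)$ in $u$ for this norm. All $l$ points therefore minimize $\xi(F(\cdot)-y)$.

## 4 Polynomial perturbations

A norm is *$p$-uniformly convex*, $2\le p<\infty$, if its modulus of convexity is at least $c\epsilon^p$ for some $c>0$. Hilbert spaces have this property with $p=2$, and $L_s$ has it with $p=\max\{s,2\}$ for $1<s<\infty$. Every superreflexive space has an equivalent norm of this kind for some $p$ [15].

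Such a space is reflexive, and its dual is $q$-uniformly smooth, where $1/p+1/q=1$. By [22], there are a constant $c_1$ and a continuous duality map $J:X^*\to X$ with

$$\|z'+z\|^q\le\|z'\|^q+q\,z(Jz')+c_1\|z\|^q,\qquad z,z'\in X^*.\tag{6}$$

**Theorem 4.1** *Let $X$ have an equivalent $p$-uniformly convex norm.*

(1) *If $m\ge p$, then $\mathcal P_m$ is sufficient for every $l$.*

(2) *If $l\ge2$ and $m$ is an even integer greater than $p(l-2)/(l-1)$, then $\mathcal P_{m+1}$ is sufficient.*

(3) *If $X$ is a Hilbert space, $1\le r<\infty$ and $r>l-1$, then $\mathcal Q_r$ is sufficient.*

*Proof* We may use the $p$-uniformly convex norm. Fix $S$ and $\epsilon$, and put

$$\Lambda=(1+c_1)^{1/q},\qquad\sigma=\epsilon/3,\qquad\kappa=\sigma/(2\Lambda).$$

Since $X$ is reflexive, only the first alternative of Lemma 3.1 can occur. By Theorems 2.1 and 2.2, it suffices to show that each ball $\Sigma=B(a,\kappa)$ is removable. We may assume that $\Omega_\epsilon(\Sigma)\neq\emptyset$.

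Given $F$ and $h$, take $\omega_1,\dots,\omega_N$ from Lemma 2.2, and let $\tau>0$. We choose $x_j\in S$ and unit functionals $z_j$ successively. At step $j$, let $D_j$ be a finite $1/(qN)$-net of the compact set $J(\{\sum_{i<j}s_iz_i:|s_i|\le1\})$. Let $W_j$ be the span of

$$a,\quad x_{\omega_1},\dots,x_{\omega_N},\quad x_1,\dots,x_{j-1},\quad D_j.$$

The set $\{x\in S:d_{W_j}(x)\le\sigma\}$ is covered by finitely many balls of radius $\epsilon/2$, so its complement belongs to $\omega_j$. Also, $\lim_{\omega_j}z_i=z_i(x_{\omega_j})=0$ for $i<j$. We can therefore choose $x_j$ satisfying (4), with $d_{W_j}(x_j)>\sigma$ and $|z_i(x_j)|<\tau$ for $i<j$. Then choose a unit functional $z_j$ vanishing on $W_j$ with $z_j(x_j)>\sigma$. Thus

$$z_j(a)=0,\qquad z_j(x_j)>\sigma,\qquad|z_i(x_j)|<\tau\quad(i\ne j).\tag{7}$$

Suppose that $\sum|s_j|^q\le1$. By (6) and the choice of $D_j$, adding $s_jz_j$ to $\sum_{i<j}s_iz_i$ increases the $q$th power of the norm by at most $1/N+c_1|s_j|^q$. So $\|\sum s_jz_j\|\le\Lambda$, and by duality

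$$\Big(\sum_j|z_j(x)|^p\Big)^{1/p}\le\Lambda\|x\|,\qquad x\in X.\tag{8}$$

(1) Put $\psi=6h\sigma^{-m}\sum_jz_j^m$. By (7) and (8), $|\psi|\le6h\,2^{-m}\le3h/2$ on $\Sigma$. For small $\tau$, we have $\psi(x_j)\ge9h/2$. Hence (5) holds. The norm of $\psi$ is at most $6h(\Lambda/\sigma)^m$, which tends to zero with $h$.

(2) Put $\psi=8h\sigma^{-m-1}\sum_jz_j^m(z_j-\sigma/2)$. On $\Sigma$ we have $|z_j|\le\sigma/2$, so $\psi\le0$ there because $m$ is even. For small $\tau$, we have $\psi(x_j)\ge3h$, and again (5) holds. By (8) and Hölder's inequality,

$$\|\psi\|=O\big(hN^{(1-m/p)_+}\big).$$

This tends to zero, since $N\le c_0h^{1-l}$ and $(l-1)(1-m/p)<1$.

(3) Identify $X^*$ with $X$ and add $z_1,\dots,z_{j-1}$ to $W_j$. The $z_j$ are then orthonormal. The perturbation in (1), with $m=p=2$, belongs to $\mathcal Q_r$ and has norm $6h\sigma^{-2}N^{1/r}$. This tends to zero when $r>l-1$. □

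The next theorem shows how far these results can be improved. Its third part shows that, even in reflexive spaces, the perturbations in Theorem 3.1 cannot be required to be small in a fixed analytic norm.

**Theorem 4.2** *Let $l\ge2$, $Y=\mathbb R^l$, $C=\mathbb R^l_+$ and $e=(1,\dots,1)$. In each case below there are $\eta>0$ and a problem satisfying Assumption 1.1, with $f$ Lipschitz and $K=Z$, such that $(\mathrm{VP}_{\psi,0})$ is not type I LP well-posed for any of the indicated $\psi$.*

(1) *$X$ contains an isomorphic copy of $\ell_p$, $2\le p<\infty$, and $1\le m\le p(l-2)/(l-1)$. Here $\psi\in\mathcal P_m$ has norm less than $\eta$.*

(2) *$X$ is an infinite dimensional Hilbert space and $1\le r\le l-1$. Here $\psi\in\mathcal Q_r$ has norm less than $\eta$.*

(3) *$X$ is Tsirelson's original reflexive space, $l=3$, and $B>0$ is given. Here $\psi$ is the sum of its Taylor series at $0$ on $\|x\|<1/B$, and $\|D^j\psi(0)\|\le\eta B^jj!$ for all $j\ge1$.*

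*Proof* Let $H=\{u\in\mathbb R^l:\sum u_i=0\}$, and let $\{u_n\}$ be dense in the open simplex $\Pi=\{u\in H:\xi(u)<1\}$. For a bounded, uniformly separated sequence $\{b_n\}\subset X$, put

$$X_1=\{b_n:n\ge1\},\qquad f(b_n)=u_n+e/n.$$

This map extends to a Lipschitz map on $X$. We may assume that $\psi(0)=0$. Write $a_n=\psi(b_n)$.

We claim that the perturbed problem is not type I LP well-posed if

$$a_n\to0\qquad\text{and}\qquad\sum_n(a_n-1/n)_+^{\,l-1}<1.\tag{9}$$

Indeed, for $u\in H$, the inequality $\xi(F(b_n)-u)<0$ means that $a_n>1/n$ and $u\in u_n-(a_n-1/n)\Pi$. By (9), the total volume of these simplices is less than that of $\Pi$. So some $u\in\Pi$ lies in none of them. A subsequence of $\{F(b_n)\}$ converges to $u$, and hence $u\in V$. The corresponding $b_n$ form a type I LP minimizing sequence with no convergent subsequence. This proves the claim, and it remains to verify (9).

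We use an averaging identity, as in [1, 23]. Let $P$ be a $j$-homogeneous polynomial, extended to complex vectors by multilinearity. Let $\zeta_n$ be independent and uniformly distributed on the $j$th roots of unity. For finitely supported complex sequences $(s_n)$, expansion gives

$$\sum_ns_n^jP(b_n)=\mathbb E\,P\Big(\sum_n\zeta_ns_nb_n\Big).\tag{10}$$

(1) Let $\{b_n\}$ be equivalent to the unit vector basis of $\ell_p$. For $1\le j\le m$, take the supremum in (10) over $\sum|s_n|^p\le1$. This shows that the norm of $(P(b_n))$ in $\ell_{p/(p-j)}$ is at most a constant times $\|P\|$. Since $p/(p-j)\le l-1$, summing over the homogeneous parts of $\psi$ gives $\|(a_n)\|_{l-1}\le\text{const}\cdot\|\psi\|$. So (9) holds for small $\eta$.

(2) Let $\{b_n\}$ be orthonormal. Then $\|(a_n)\|_{l-1}\le\|(a_n)\|_r\le\|A\|_r$, and (9) holds with $\eta=1$.

(3) Call a finite set $I\subset\mathbb N$ admissible if $|I|<\min I$. The space constructed in [20] has a normalized unconditional basis in which any combination supported on an admissible set has norm at most twice the largest modulus of its coefficients. Let $\{b_n\}$ be this basis divided by $8B$, and take $\eta<1/2$.

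Apply (10) to the $j$th Taylor term $P_j$ of $\psi$, with $|s_n|=1$ on an admissible set $I$. The real and imaginary parts of $\sum\zeta_ns_nb_n$ have norm at most $1/(4B)$. Hence $\sum_{n\in I}|P_j(b_n)|\le\eta2^{-j}$, and

$$\sum_{n\in I}|a_n|\le\eta\quad\text{for every admissible }I.\tag{11}$$

Consequently $a_n\to0$. The Taylor estimates also give $|a_n|\le\eta$ for all $n$.

For $i\ge0$, let $I_i=\{n:a_n>1/n,\ 2^{-i-1}<a_n\le2^{-i}\}$. All its elements exceed $2^i$. Any $2^i$ of them would form an admissible set violating (11). So $I_i$ is empty or admissible, and $\sum_{n\in I_i}a_n^2\le2^{-i}\eta$. Summing over $i$ gives (9). □

**Corollary 4.1** *Let $l\ge2$, with $Y,C,e$ as in Theorem 4.2.*

(1) *For $X=\ell_p$ or $L_p[0,1]$, $2\le p<\infty$, the least $m$ for which $\mathcal P_m$ is sufficient satisfies*

$$p\,\frac{l-2}{l-1}<m\le\min\Big\{\lceil p\rceil,\ p\,\frac{l-2}{l-1}+3\Big\}.$$

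*In particular, it equals $\lceil p\rceil$ for all large $l$. For $p=2$, it equals $2$ for all $l\ge3$.*

(2) *In an infinite dimensional Hilbert space, $\mathcal Q_r$ is sufficient if and only if $r>l-1$.*

*Proof* Combine Theorems 4.1 and 4.2. □

**Remark 3** For small $l$, the bounds in (1) may leave up to three candidates for the least degree, and we do not decide between them. We claim no multiplicity bound for polynomial perturbations. Note also that our perturbations need not preserve convexity of the objectives.

## 5 Application to penalty methods

Let $\alpha>0$, $0<r_k\to\infty$ and $0<\epsilon_k\to0$. For $(\mathrm{VP}_{\psi,t})$, define the penalized objectives

$$F_k(x)=f(x)-\psi(x)e+r_k(G(x)-t)_+^\alpha\,e,\qquad x\in X_1.$$

In [11, Theorem 4.1], convergence of this method is proved under the hypothesis of type III generalized LP well-posedness. By Theorem 3.1, that hypothesis holds generically. The multiplicity bound gives a further conclusion.

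**Theorem 5.1** *Let $X$ have the RNP and let Assumption 1.1 hold. For all $(\psi,t)$ in a residual subset of $\mathcal S\times(0,\infty)$, and all $\alpha,r_k,\epsilon_k$ as above, the following statements hold.*

(1) *Suppose that $x_k\in X_1$ and*

$$F_k(x)-F_k(x_k)+\epsilon_ke\notin-\operatorname{int}C\qquad\text{for all }x\in X_1.\tag{12}$$

*Then $\{x_k\}$ is relatively norm compact, and its cluster points are weakly efficient for $(\mathrm{VP}_{\psi,t})$.*

(2) *Let $y\in Y$, and let $x_k$ minimize $\xi(F_k(\cdot)-y)$ on $X_1$ to within $\epsilon_k$. Then (12) holds and $\{x_k\}$ has at most $l$ cluster points. If also $\|x_{k+1}-x_k\|\to0$, the whole sequence converges in norm.*

*Proof* Take the residual set provided by Theorem 3.1(2).

(1) We argue as in [11]. For $x\in X(t)$, (12) gives

$$\xi(F(x)-F(x_k))\ge r_k(G(x_k)-t)_+^\alpha-\epsilon_k.$$

Since $F$ is bounded on $X_1$, we get $(G(x_k)-t)_+\to0$. Also, $w_{X(t)}(F(x_k))\ge-\epsilon_k$. By Lemma 2.1, every subsequence is a type III generalized LP minimizing sequence. The assertion follows.

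(2) Condition (12) follows from inequality (2) applied to $F_k$ on $X_1$. Comparison with feasible points gives $\xi(F(x_k)-y)\le w_{X(t)}(y)+\epsilon_k$. So every cluster point minimizes $\xi(F(\cdot)-y)$ on $X(t)$, and there are at most $l$ such points.

A relatively compact sequence whose steps tend to zero has a connected cluster set. Being finite, this set is a single point. □

In a Hilbert space, Theorem 4.1(3) shows that statement (1) also holds with $\mathcal Q_r$ in place of $\mathcal S$, for any finite $r\ge1$ with $r>l-1$.
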